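# Carbon-Aware E-Truck Transportation with Limited Waiting: Hardness, Approximation Algorithm, and Fine-Grained Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electric truck can lower its carbon footprint by charging when electricity is clean, but it may wait only a limited time at a station. We ask what this limit costs in the carbon footprint optimization (CFO) problem of Su, Lin, Chen, and Zeng. We first show that it makes CFO NP-hard to approximate within any constant, even if the battery, the deadline, and the limit itself are relaxed by that constant. We then show that a little freedom in timing restores tractability. For convex energy consumption, step carbon intensities, and routes of at most $H$ roads, we compute a plan that meets every time constraint exactly and carries an extra $\epsilon$ fraction of the battery as a reserve. Its footprint is within a factor $1+\epsilon$ of the optimum, up to an additive term that can be made exponentially small. Up to factors polynomial in $H$ and the input size, the running time is $\epsilon^{-2}T/W$, where $T$ is the deadline and $W\le T$ is the range of allowed waits. If every travel time can vary by a fraction $\kappa$, it is also at most $\epsilon^{-3}/\kappa$, even when waiting is forbidden. Under the Strong Exponential Time Hypothesis (SETH), the exponents in the first bound and the exponent of $1/\kappa$ in the second are optimal.

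## I. Introduction

The emissions of an electric truck (e-truck) depend on where and when it charges. Carbon intensity changes from hour to hour, so a good plan brings the truck to each charger while the electricity there is clean. Arriving early is harmless only if the truck may wait, and parking at a station is limited. A truck that cannot wait must lose time on the road, by driving slowly or by taking a longer route.

Su, Lin, Chen, and Zeng [1] study the joint choice of route, speeds, and charging stops under a deadline. They give a bi-criteria scheme that relaxes the footprint and the battery by $1+\epsilon$. It runs in time $O(\epsilon^{-5}n^5|V_c|^2n_\pi\log \mathrm{UB})$, where $n$ is the network size, $V_c$ is the set of stations, $n_\pi$ is the number of monotone pieces of an intensity, and UB bounds the footprint. The scheme stores the earliest arrival for each rounded battery level and footprint. In the proof of their Lemma 2, an early truck waits until the optimal truck starts to charge. This wait can exceed the limit that their model imposes.

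In this paper, we ask: *what does the waiting limit cost, and can freedom in speed replace freedom to wait?*

To our knowledge, [1] gives the best published worst-case guarantee for CFO. The stage-expanded approach of [2], continued in [3], gives an a posteriori bound. The schemes in [4], [5] do not treat time-varying charging costs. Restrictions on waiting are known to make time-dependent shortest paths NP-hard [6], [7], [8], and our first reduction is in that tradition. Our algorithm draws on two older ideas: propagating sets of feasible times [9], and keeping two extreme values per grid cell [10]. Wide intervals are also known to help in interval subset sum, which is polynomial when each upper end is at least twice the lower end [11]. Our **contributions** are as follows.

▷ In Sec. II, we show that a waiting limit rules out every constant-factor bi-criteria approximation unless P=NP. Hence the guarantee of [1] cannot hold in polynomial time for arbitrary waiting limits, unless P=NP.

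▷ In Sec. III, we give an algorithm that respects the limit exactly, for convex consumption and routes of at most $H$ roads. For step intensities, its time scales as $\min\{\epsilon^{-2}T/W,\ \epsilon^{-3}/\kappa\}$. Any fixed positive speed range therefore suffices for a polynomial scheme, with no waiting at all. With unlimited waiting, the exponent of $1/\epsilon$ drops from 5 to 2 for step intensities, and to 3 for piecewise monotone ones.

▷ In Sec. IV, we show under SETH that $\epsilon^{-2}T/W$ is optimal at every polynomial trade-off between its two factors, up to subpolynomial factors and polynomial factors in the input size. The exponent of $1/\kappa$ is optimal too.

## II. Models and Problem Settings

**Roads.** The network is a directed graph $G=(V,E)$ with a nonempty set $V_c\subseteq V$ of stations. The battery has capacity $B$, and $\beta$ denotes its state of charge (SoC). Crossing road $e$ takes a time $t\in[t_e^{lb},t_e^{ub}]$, where $t_e^{lb}>0$, and changes $\beta$ to $\min\{B,\beta-c_e(t)\}$. The consumption $c_e$ is continuous, non-increasing and, as in [2], convex. It may be negative. We assume $|c_e|\le B$: speeds that need more than $B$ are deleted, and replacing $c_e$ by $\max\{c_e,-B\}$ changes nothing.

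**Charging.** At a stop, the truck waits for a time in $[t_w^{lb},t_w^{ub}]$ and then has a charging session of length $t\in[0,t_c^{ub}]$. The charging curve $\Phi_v$ is continuous and concave. It rises from $\Phi_v(0)=0$ to $B$ in finite time and then stays at $B$. Let $\psi_v(x)$ be the first time at which $\Phi_v\ge x$. Thus $\psi_v$ is convex on $[0,B]$, zero below $0$, and infinite above $B$. A session changes $\beta$ to $\Phi_v(\psi_v(\beta)+t)$. Monotonicity and concavity give the following fact.

(M) *For a fixed session length, a higher initial SoC gives a final SoC at least as high and buys no more energy.*

**Carbon Intensity.** A session emits the energy bought times the intensity $\pi_v(\tau)$ at its start $\tau$. Charging losses are absorbed into $\pi_v$. Each station has at most $K$ *tariffs* $(I,p)$, where $p\ge0$ and the closed intervals $I$ cover $[0,T]$. We set $\pi_v(\tau)=\min\{p:\tau\in I\}$. This includes step functions with $K$ steps that take the lower value at each jump. Let $\pi_{\max}$ be the largest $p$.

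**The CFO Problem.** A *plan* follows a walk of at most $H$ roads from $s$ to $d$, with at most one stop before each road. It starts at time $0$ with a full battery. It is *feasible* if its SoC stays non-negative and it arrives by time $T$. Let OPT be the least footprint of a feasible plan. Walks may repeat nodes. The choice $H=|V|-1$ covers all simple paths, and $H=\lfloor T/\min_e t_e^{lb}\rfloor$ covers all walks.

**Approximation.** In [1], the capacity and initial charge are raised to $(1+\epsilon)B$, but the charging curve of the larger battery is not specified. We keep the curve and hold the extra energy in a *reserve*. The truck may draw on the reserve at any time, either to drive or to top up the battery.

Given $\epsilon\in(0,1]$ and a resolution $F_0>0$, a plan is *$\epsilon$-approximate* if

- it obeys the deadline and all bounds on travel, waiting, and session times;
- its SoC stays non-negative, and it draws at most $\epsilon B$ from the reserve;
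- its footprint is at most $\mathrm{OPT}+\epsilon\max\{\mathrm{OPT},F_0\}$.

Our running time is polylogarithmic in $1/F_0$. We measure the truck's freedom in timing by
$$W=\min\{t_w^{ub}-t_w^{lb},\,T\},\qquad \kappa=\min_{e\in E}\big(1-t_e^{lb}/t_e^{ub}\big).$$
Unlimited waiting corresponds to $W=T$. When both kinds of freedom are scarce, relaxing the resources does not help.

**Theorem 1.** *Fix an integer $\alpha\ge2$. On feasible instances, it is NP-hard to find a plan with footprint at most $\alpha\cdot\mathrm{OPT}$. This holds even if the plan may use a reserve of $(\alpha-1)B$, arrive by $\alpha T$, and wait up to $\alpha t_w^{ub}$ at each stop. The hard instances are acyclic and have $\kappa=0$, linear chargers, and $\mathrm{OPT}\ge1$.*

The proof is in Appendix A. It uses only the total energy on board, so it does not depend on how the larger battery is modeled.

## III. A Bi-criteria Approximation Algorithm

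The algorithm is built on a test procedure that takes a guess $\Omega$ of OPT. The test rounds the SoC and the footprint, but never time. For each rounded state, it computes the whole set of times at which that state can be reached. We design the rounding so that these sets consist of few intervals and can be updated in nearly linear time.

Let $M=\lceil6H/\epsilon\rceil$. Within the test, we measure energy in units of $B/M$ and carbon in units of $\Omega/M$, and rescale intensities accordingly. A *state* is a pair $z=(i,j)\in\{0,\dots,M\}^2$ of an SoC level and a footprint level. A *move* changes the state and has an interval $D$ of allowed durations.

**Road Moves.** Let $k_e=\lfloor c_e(t_e^{ub})\rfloor$. For $k\ge k_e$, define
$$a_e(k)=\min\{t\in[t_e^{lb},t_e^{ub}]:c_e(t)\le k+2\}.$$
Whenever $i-i'\ge k_e$, road $e$ has a move from $(i,j)$ to $(i',j)$ with
$$D=[a_e(i-i'),\,t_e^{ub}].\tag{1}$$

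**Charging Moves.** Fix a station and a tariff $(I,p)$, and let $\sigma=1/(1+p)$. A session traces a line of slope $p$ in the plane of SoC and footprint. We partition the integer points into digital lines of that slope.

For $z=(i,j)\in\mathbb Z^2$, let $f\in[0,1)$ be the fractional part of $\sigma(i+j)$, and put
$$\ell(z)=i-\lfloor\sigma(i+j)\rfloor,\qquad x(z)=i+f,\qquad y(z)=j-f.$$
A *track* is a level set of $\ell$. It has exactly one point for each integer value of $i+j$, and we order it by this value. Since $x=\ell+\sigma(i+j)$ and $x+y=i+j$, one step along a track adds $\sigma$ to $x$ and $p\sigma$ to $y$. Also $i=\lfloor x\rfloor$ and $j=\lceil y\rceil$.

Let $z=(i,j)$ and $z'=(i',j')$ be states on one track, and write $x=x(z)$ and $x'=x(z')$. Suppose that $i<M$, $x\le x'\le M$, and $\psi(x')-\psi(x)\le t_c^{ub}$. Then there is a move from $z$ *via* $z'$ to the state $(\min\{M,i'+2\},\max\{0,j'-1\})$, with
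$$D=\big[\max\{0,\psi(x'-1)-\psi(x)\},\ \min\{t_c^{ub},\psi(x'+\sigma)-\psi(x)\}\big].\tag{2}$$
Each state $(M,j)$ also has an *idle* charging move to itself, with $D=[0,t_c^{ub}]$.

**Runs.** Roads do not depend on the time of day. We may therefore book the optional part of each wait at the end of the preceding stop, or at the start of the trip.

A *run* starts at $s$ in state $(M,0)$, with a clock value in $[0,W]$. It has at most $H$ rounds, each consisting of an optional charging move and then a road move. A road move advances the clock by a value in $D$. A charging move requires the clock to lie in
$$I'=(I-t_w^{lb})\cap[0,T],$$
and advances it by a value in $t_w^{lb}+D+[0,W]$. The clock must never exceed $T$.

**Lemma 1.** *(a) A run that ends at $d$ in state $(i,j)$ yields a plan that obeys all time constraints and keeps a non-negative SoC. The plan draws at most $6H$ units from the reserve and emits at most $j+3H$ units.*

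*(b) If the instance is feasible and $\mathrm{OPT}\le\Omega$, some run ends at $d$ in a state $(i,j)$ with $j\Omega/M\le\mathrm{OPT}$.*

The proof is in Appendix B. Let $R_h(v,z)$ be the set of clock values of runs that are at $v$ in state $z$ after $h$ rounds. Let $S_h(v,z)$ be the corresponding set after one further optional charging move.

---

**Algorithm 1** TEST$(\Omega)$

1. Set $R_0(s,(M,0))=[0,W]$. All other sets $R_0(\cdot,\cdot)$ are empty.
2. For $h=0,\dots,H-1$, compute $S_h$ from $R_h$, and then $R_{h+1}$ from $S_h$.
3. If every $R_h(d,z)$ is empty, return NULL.
4. Choose a nonempty $R_h(d,(i,j))$ with the least $j$. Trace a run backward from it and return the plan of Lemma 1(a).

---

**The Reachable Times Form Few Intervals.** Each of these sets is a finite union of *generated intervals*, intersected with $[0,T]$. The generated intervals are

- the initial interval $[0,W]$;
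- $C+D$, for a component $C$ of a set $S_h$ and a road move from it;
- $(C\cap I')+t_w^{lb}+D+[0,W]$, for a component $C$ of a set $R_h$ that meets $I'$ and a charging move from it.

Define
$$N=\min\Big\{\frac TW,\ \frac{K|V_c|H^2}{\kappa\epsilon}\Big\},$$
which is finite if $W>0$ or $\kappa>0$. Let $t_0$ be the least of all $t_e^{ub}$ and all times $\psi_v(1)$ needed to charge one unit. The notation $\tilde O$ hides factors polylogarithmic in its argument, in $T/t_0$, and in $HB\pi_{\max}/F_0$.

**Lemma 2.** *If $N$ is finite, we can construct a set $X\subseteq[0,T]$ of size $\tilde O(N)$, containing $0$ and $T$, such that every generated interval that meets $[0,T]$ contains a point of $X$. In particular, each $R_h(v,z)$ and $S_h(v,z)$ has at most $|X|$ components.*

The proof is in Appendix C. Waiting gives each interval a length of at least $W$. Freedom in speed gives it a length proportional to the time since it was last cut by a tariff boundary. A geometric grid after each boundary then meets every interval.

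We count arithmetic operations, including floors, and evaluations of $c_e$, $\Phi_v$, and their inverses. For piecewise linear rational data, every number that arises has polynomial length.

**Lemma 3.** *Algorithm 1 can be implemented with $\tilde O\big((|E|+K|V_c|)HM^2|X|\big)$ operations.*

The proof is in Appendix D. It avoids listing the moves, of which there can be $\Theta(M^3)$ per road or tariff.

**Main Algorithm and Performance Analysis.** The main algorithm tries guesses that double in size.

---

**Algorithm 2**

1. Run TEST$(\Omega)$ for $\Omega=F_0,2F_0,4F_0,\dots$, through the first value that is at least $HB\pi_{\max}$.
2. Return the plan of least footprint that was found.

---

**Theorem 2.** *On every feasible instance of the model in Sec. II, Algorithm 2 returns an $\epsilon$-approximate plan.*

*Proof.* By Lemma 1(a), every plan found obeys the time constraints and draws at most $6HB/M\le\epsilon B$. Since $\mathrm{OPT}\le HB\pi_{\max}$, there is a first guess $\Omega\ge\mathrm{OPT}$, and it satisfies $\Omega\le2\max\{\mathrm{OPT},F_0\}$. By Lemma 1, its test returns a plan with footprint at most
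$$\mathrm{OPT}+3H\Omega/M\le\mathrm{OPT}+\epsilon\Omega/2\le\mathrm{OPT}+\epsilon\max\{\mathrm{OPT},F_0\}.\qquad\square$$

Lemmas 2 and 3 give the running time.

**Theorem 3.** *If $W>0$ or $\kappa>0$, Algorithm 2 uses*
$$\tilde O\left((|E|+K|V_c|)\,\frac{H^3}{\epsilon^2}\,\min\Big\{\frac TW,\ \frac{K|V_c|H^2}{\kappa\epsilon}\Big\}\right)$$
*operations.*

**Discussion on general intensities.** The piecewise monotone intensities of [1] reduce to tariffs.

**Corollary 1.** *Suppose each $\pi_v$ consists of $n_\pi$ continuous monotone pieces on closed intervals, takes the lower value at each jump, and has pieces that can be inverted in unit time. Then an $\epsilon$-approximate plan can be found within the bound of Theorem 3 with $K=\tilde O(n_\pi/\epsilon)$.*

*Proof.* Let $p_k=(1+\epsilon)^k\epsilon F_0/(HB)$ for $k=0,1,\dots$, through the first value that is at least the maximum intensity. For each piece and each $k$, create a tariff of intensity $p_k$ on the part of the piece where $\pi_v\le p_k$. The resulting intensity lies between $\pi_v$ and $(1+\epsilon)\pi_v+p_0$.

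Write $F_1=\max\{\mathrm{OPT},F_0\}$. A plan buys at most $HB$, so the new optimum is at most $\mathrm{OPT}+2\epsilon F_1\le3F_1$. Theorem 2 then gives a footprint of at most $\mathrm{OPT}+5\epsilon F_1$. Replace $\epsilon$ by $\epsilon/5$. $\square$

With unlimited waiting and $H=|V|-1$, this bound is $\tilde O((|E|+n_\pi|V_c|/\epsilon)|V|^3\epsilon^{-2})$. For convex consumption, it improves on the bound of [1] in both the network size and the accuracy.

## IV. A Fine-Grained Lower Bound

We use the following result of Abboud, Bringmann, Hermelin, and Shabtay [12]. *Under SETH, for no $\xi>0$ can Subset Sum with $n$ items and target $Z$ be solved in time $Z^{1-\xi}2^{o(n)}$.*

**Theorem 4.** *Assume SETH, and fix $\xi>0$ and a rational $\theta\in[0,1]$. Consider inputs of encoding length $L$ that consist of an integer $Z$, an accuracy $\epsilon$, and a feasible CFO instance with*
$$\max\{T/W,\ 1/\kappa\}=O(L^2Z^{\theta}),\qquad \epsilon^{-2}=O(L^2Z^{1-\theta}).$$
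*No algorithm finds an $\epsilon$-approximate plan for all such inputs in time $L^{O(1)}Z^{1-\xi}$. This holds for acyclic networks, linear chargers, and $K\le2$. For $\theta=0$, it also holds with unlimited waiting.*

The proof is in Appendix E. It splits each item into three digits and carries them in the clock, the battery, and the footprint.

On these instances, Algorithm 2 runs in time $L^{O(1)}Z$, so the bound is matched for every $\theta$. Write $\rho=\max\{T/W,1/\kappa\}$. The cases $\theta=1$ and $\theta=0$ exclude time $L^{O(1)}\rho^a\epsilon^{-b}$ whenever $a<1$ or $b<2$. The case $\theta=1/2$ excludes time $L^{O(1)}(\rho+\epsilon^{-2})$. Thus the cost of accuracy and the cost of limited waiting must multiply.

## V. Concluding Remarks

A waiting limit destroys the approximability of CFO, and either a range of waits or a range of speeds restores it. For convex consumption and step intensities, the dependence $\epsilon^{-2}T/W$ is optimal under SETH.

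Some gaps remain. The best exponent of $1/\epsilon$ lies between 2 and 3 when speed is the only freedom, and also for piecewise monotone intensities with a range of waits. Our running time is polynomial in $H$, and we have not determined whether $\log H$ suffices. We have not implemented the algorithm.

## Appendix

### A. Proof of Theorem 1

Take a Subset Sum instance with positive integers $m_1,\dots,m_n$ and target $Z\le\sum_km_k$. A *ladder* has $n$ layers, each with a *take* node and a *skip* node. Every node is entered by a road from each node of the preceding layer, or from $s$ in the first layer. Routes through the ladder correspond to subsets.

Let $\Gamma=2(n+(\alpha+1)^2)$, $B=1$, and $T=\Gamma(1+\sum_km_k)$. Ladder roads consume nothing. Those entering the take node of layer $k$ have fixed time $1+\Gamma m_k$, and those entering a skip node have time $1$.

After the ladder come $\alpha$ stations in a line, and then $d$. Each of these $\alpha+1$ further roads on a route takes time $1$ and consumes $1$. Chargers have rate $1$, and $t_w^{lb}=0$, $t_w^{ub}=t_c^{ub}=1$. Every station has intensity $1$ on $[\Gamma Z,\Gamma Z+\Gamma/2]$ and $\alpha^2+1$ elsewhere.

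Even with waits of length $\alpha$, the time spent outside the terms $\Gamma m_k$ is at most
$$n+(\alpha+1)+\alpha(\alpha+1)=\Gamma/2.$$
So if the chosen subset has sum $Y$, every session starts in $[\Gamma Y,\Gamma Y+\Gamma/2]$. Buying one unit at each station makes every route feasible. Without a reserve, at least $\alpha$ units must be bought, so $\mathrm{OPT}\ge\alpha$.

If some subset has sum $Z$, then $\mathrm{OPT}=\alpha$. Otherwise, every session has intensity $\alpha^2+1$. A plan starting with total energy $\alpha$ must still buy one unit, so it emits more than $\alpha^2$. The footprint of an $\alpha$-approximate plan therefore decides the Subset Sum instance. $\square$

### B. Proof of Lemma 1

*(a)* Follow the route and durations of the run. Each optional wait is served at the next stop, and the last one is dropped. A session then starts at the run's clock plus $t_w^{lb}$, which lies in $I$. The arrival is no later than the final clock value. So all time constraints hold, and each session has intensity at most its $p$.

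We maintain an SoC of at least the current level $i$. On a road move to level $i'$, we have $c_e(t)\le i-i'+2$, so drawing two units suffices. An idle move buys nothing and leaves the battery full.

For any other charging move, first draw at most one unit to raise the SoC to at least $x$. By (2), a session starting exactly at $x$ would end between $x'-1$ and $x'+\sigma$. By (M), the actual session ends at or above $x'-1$ and buys at most $x'+\sigma-x$. Three more units raise the SoC to at least $\min\{M,i'+2\}$. The session emits at most
$$p(x'+\sigma-x)=y(z')-y(z)+p\sigma\le j'-j+2,$$
while the footprint level rises by at least $j'-j-1$. Hence each round draws at most six units and emits at most three more than it records.

*(b)* Follow an optimal plan, with the same durations and with its optional waits booked in advance. The clock never exceeds the start of the next session or the arrival time, so it stays within $T$. We maintain $i\ge\beta$ and $j\le F$, where $\beta$ and $F\le M$ are the plan's current SoC and footprint. Primes denote values after a step.

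For a road crossed in time $t$, put $k=\lfloor c_e(t)\rfloor\ge k_e$ and $i'=\min\{M,i-k\}$. Then $i'\ge\beta'\ge0$ and $i-i'\ge k$. So the move exists and $t$ lies in (1).

For a session of length $t$, use a tariff that attains the intensity. If $i=M$, take the idle move. Otherwise $\beta\le x<M$. Put $b=\Phi(\psi(x)+t)$. By (M), we have $\beta'\le b$ and $b-x\le\beta'-\beta$.

Let $z'$ be the last point on the track of $z$ with $x'\le b$. Then $x\le x'\le b<x'+\sigma$, and
$$y(z')=y(z)+p(x'-x)\le j+p(\beta'-\beta)\le F'\le M.$$
Thus $i\le i'\le M$ and $j\le j'\le M$, so $z'$ is a state. Also
$$\psi(x')\le\psi(x)+t<\psi(x'+\sigma),$$
so the move via $z'$ exists and $t$ lies in (2). Finally, $\beta'\le b\le\min\{M,i'+2\}$ and $\max\{0,j'-1\}\le F'$. Both inequalities are maintained. $\square$

### C. Proof of Lemma 2

We give one grid for each term in $N$ and use the smaller. An interval that meets $[0,T]$ and extends beyond it contains $T$. So it suffices to meet the generated intervals that lie inside $[0,T]$.

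*Case $W>0$.* We claim that every generated interval and every component has length at least $W$ or has right end at least $T$. This holds for $[0,W]$ and after each charging move. It is preserved by adding a road interval, by a nonempty intersection with $[0,T]$, and by merging overlapping intervals. Let $X$ consist of $T$ and the multiples of $W$ in $[0,T]$.

*Case $\kappa>0$.* Put $\gamma=\kappa/(2M)$. Call $[l,r]$ *wide* if either

- $l\le0\le r$, or
- $r\ge t_0$ and $l\le(1-\gamma)r$.

Sums of wide intervals are wide, and so is any interval that contains a wide one. We check that every duration interval is wide.

For (1), let $t=t_e^{ub}-(t_e^{ub}-t_e^{lb})/(2M)$. Convexity and $|c_e|\le M$ give $c_e(t)\le c_e(t_e^{ub})+1<k_e+2$. Hence the left end is at most $t\le(1-\gamma)t_e^{ub}$, and the right end is $t_e^{ub}\ge t_0$.

For (2), suppose the left end is positive, so that $x'-x>1$. The right end is at least $\Delta=\psi(x')-\psi(x)$. Convexity of $\psi$ gives $\Delta\ge\psi(1)\ge t_0$. It also bounds the left end by
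$$\frac{x'-1-x}{x'-x}\,\Delta\le\Big(1-\frac1M\Big)\Delta.$$
All remaining duration intervals contain $0$, as does $[0,W]$.

Let $A$ consist of $0$, $T$, and the endpoints of all intervals $I'$. Call an interval *$h$-good* if it equals $a+kt_w^{lb}+J$, where $a\in A$, $k\in\{0,\dots,h\}$, and $J$ is wide. This property behaves as follows.

- Adding a wide interval preserves it.
- Adding $t_w^{lb}$ turns an $h$-good interval into an $(h+1)$-good one.
- A nonempty intersection with $I'$ or $[0,T]$ either changes nothing or creates an endpoint in $A$. In the latter case the result is $0$-good.
- A component that contains an $h$-good interval is $h$-good.

By induction over the rounds, every generated interval is $H$-good.

Let $Y$ contain $0$. For each integer $q\ge0$ with $2^qt_0\le T$, add to $Y$ the multiples of $\gamma2^qt_0$ in $[0,2^{q+1}t_0]$. Consider a wide interval $[l,r]$ with $r\le T$. If it does not contain $0$, choose $q$ with $2^qt_0\le r<2^{q+1}t_0$. Its length is then at least $\gamma2^qt_0$, so it meets $Y$. We may therefore take
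$$X=\big(A+\{0,\dots,H\}\,t_w^{lb}+Y\big)\cap[0,T],$$
which has size $\tilde O(K|V_c|H/\gamma)=\tilde O(K|V_c|H^2/(\kappa\epsilon))$.

In both cases, distinct components contain distinct points of $X$. $\square$

### D. Proof of Lemma 3

*Recovering a union from the grid.* Consider any family of generated intervals $[l,r]$. For $g\in X$, let $g^-$ be the preceding grid point, and put
$$\mathrm{lo}(g)=\min\{l:r\ge g\},\qquad\mathrm{hi}(g)=\max\{r:r<g\}.$$
We claim that the union of the family, within $[0,T]$, equals
$$\bigcup_{g\in X}\ [\mathrm{lo}(g),g]\cup[g^-,\mathrm{hi}(g)],\tag{3}$$
where reversed or undefined intervals are empty.

Let $\tau\in[l,r]\cap[0,T]$, and let $g$ be the first grid point with $g\ge\tau$. If $r\ge g$, then $\tau\in[\mathrm{lo}(g),g]$. Otherwise $\tau\in[g^-,\mathrm{hi}(g)]$. Conversely, $[\mathrm{lo}(g),g]$ lies in the member that attains $\mathrm{lo}(g)$. The member that attains $\mathrm{hi}(g)$ contains a grid point by Lemma 2, and that point is at most $g^-$. So this member contains $[g^-,\mathrm{hi}(g)]$. This proves (3).

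It remains to compute lo and hi for each target and grid point.

*Road moves.* Fix $e=(u,v)$, a level $j$, and $g\in X$. For each $i$, search the sorted components of $S_h(u,(i,j))$. Let $l_i$ be the left end of the first component whose right end is at least $g-t_e^{ub}$. Let $r_i$ be the largest right end below $g-t_e^{ub}$. Missing values are $+\infty$ and $-\infty$, respectively. For the target $(i',j)$,
$$\mathrm{lo}(g)=\min_{i\ge i'+k_e}\big(l_i+a_e(i-i')\big),\qquad \mathrm{hi}(g)=t_e^{ub}+\max_{i\ge i'+k_e}r_i.$$
The second expression is a suffix maximum. For the first, note that $a_e$ is convex because $c_e$ is. Extend it by $+\infty$ below $k_e$. The matrix with entries $l_i+a_e(i-i')$ then satisfies the Monge inequality. Among rows $i'$ with a finite entry, the leftmost minimizing column is therefore non-decreasing in $i'$. Splitting at the middle row and recursing finds all minima in $O(M\log M)$ operations [13]. Over all $j$ and $g$, a road costs $\tilde O(M^2|X|)$.

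*Charging moves.* We may assume $t_c^{ub}\le T$, since no run uses a longer session. Idle moves are handled directly. Fix a tariff and a track. For each source state $z$ on it, list the at most $|X|$ components $[l,r]$ of $R_h(v,z)\cap I'$. By (2), the move via $z'$ generates an interval with ends
$$t_w^{lb}+\max\{l,\ (l-\psi(x))+\psi(x'-1)\},$$
$$t_w^{lb}+W+\min\{r+t_c^{ub},\ (r-\psi(x))+\psi(x'+\sigma)\}.$$

For fixed $z'$, the admissible sources form a contiguous range on the track. Which term attains the maximum depends only on $x$ and changes at most once along that range. The same holds for the minimum. Binary search thus splits the range into at most three parts. On each part, each end is a term determined by the source interval plus a term determined by $z'$.

For each of the four combinations of source terms, build a two-dimensional range tree [14]. Its keys are the position on the track and the source term of the right end. Its nodes store the least left term and the greatest right term. Then $\mathrm{lo}(g)$ and $\mathrm{hi}(g)$ for the moves via $z'$ take $O(1)$ range queries, each of polylogarithmic cost. The tracks partition the $(M+1)^2$ states, so a tariff costs $\tilde O(M^2|X|)$ in total.

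Sorting merges the unions that arrive at the same state. Summing over roads, tariffs, and $H$ rounds gives the bound. To trace a run backward, scan the $O(M)$ moves into the current state for each road or tariff, together with the components of their sources. This stays within the same bound. $\square$

### E. Proof of Theorem 4

*Splitting the items.* Take a Subset Sum instance with $n\ge2$ items $m_k\le Z$. Let $P=\lceil Z^\theta\rceil$ and $Q=\lceil Z^{(1-\theta)/2}\rceil+1$, so that $PQ^2>Z$. Write
$$m_k=\lambda_kQ^2+\mu_kQ+\nu_k,\qquad0\le\lambda_k<P,\quad0\le\mu_k,\nu_k<Q.$$
As in [15], we guess the carries. There are at most $n^2$ triples of non-negative integers $(\lambda,\mu,\nu)$ with $\mu,\nu<nQ$ and $\lambda Q^2+\mu Q+\nu=Z$. Each has $\lambda<P$. A subset has sum $Z$ exactly when its digit sums form one of these triples. We build one CFO instance per triple.

*The instance.* Set
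$$B=2nQ,\quad\Gamma=9nQ,\quad\epsilon=\frac1{8nQ},\quad F_0=1,\quad H=n+2,$$
$$t_w^{lb}=0,\quad t_w^{ub}=Q,\quad t_c^{ub}=\frac1{2n},$$
$$\tau^*=\Gamma(\lambda+n)-3\mu-\nu+\tfrac32,\qquad T=\tau^*+1+\tfrac1{2n}.$$

Use the ladder of Appendix A, with a station at every node of every layer. The take node of layer $k$ has label $(\lambda_k,\mu_k,\nu_k)$, and the skip node has label $(0,0,0)$. For a node with label $(\lambda',\mu',\nu')$:

- each entering road consumes $Q+\mu'$ and has minimum time $\Gamma(\lambda'+1)-3\mu'-\nu'$;
- the charger has rate $2nQ$, so a session buys at most $Q$;
- the intensity is the constant $1+\nu'/Q<2$.

From the last layer, roads of minimum time $1$ and consumption $B-\mu$ lead to a *gate* station. The gate has rate $2nB$. Its intensity is $10$ before $\tau^*$ and $0$ from $\tau^*$ on. A final road of minimum time $1$ and consumption $B$ leads to $d$.

Every road has $t_e^{ub}=(1+Q/T)t_e^{lb}$, and consumption does not depend on speed. Hence $T/W$ and $1/\kappa$ are $O(n^2Z^\theta)$, and $\epsilon^{-2}=O(n^2Z^{1-\theta})$. The reserve is $\epsilon B=1/4$.

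*A subset gives a plan.* Suppose a subset has digit sums $(\lambda,\mu,\nu)$. Follow its route at top speed without waiting, and buy $Q$ in each layer. In the ladder, the SoC stays between $B-\mu-Q\ge0$ and $B$. The truck reaches the gate empty at time $\tau^*$, fills up at intensity zero, and arrives at time $T$. Thus $\mathrm{OPT}\le nQ+\nu<2nQ$. Every $\epsilon$-approximate plan therefore emits at most $nQ+\nu+1/4$.

*A plan gives a subset.* Take any plan that obeys the time constraints, keeps a non-negative SoC with a reserve of $1/4$, and emits at most $nQ+\nu+1/4$. Let the integers $\Delta_\lambda,\Delta_\mu,\Delta_\nu$ be the label sums of its route minus $\lambda,\mu,\nu$. Let $nQ-U$, with $U\ge0$, be the energy it buys in the ladder.

On arrival at the gate, the energy on board, including the reserve, is at most $1/4-\Delta_\mu-U$. So $\Delta_\mu+U\le1/4$. The footprint is at least $nQ+\nu+\Delta_\nu-2U$, so
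$$\Delta_\nu\le\tfrac14+2U\le\tfrac34-2\Delta_\mu.$$
Integrality gives
$$\Delta_\mu\le0,\qquad\Delta_\nu\le-2\Delta_\mu.\tag{4}$$

The energy on board at the gate is also at most $\mu+1/4<nQ$. The truck must therefore buy at least $nQ$ there. At intensity $10$ this would exceed the footprint bound, so the session starts no earlier than $\tau^*$.

Put $\Lambda=\Gamma\Delta_\lambda-3\Delta_\mu-\Delta_\nu$. The minimum travel times of the route sum to $\tau^*+\Lambda+1/2$. The deadline and integrality give $\Lambda\le0$.

In the other direction, the minimum travel times up to the gate sum to $\tau^*+\Lambda-1/2$. Before the gate session starts, charging adds at most $1/2$, slow driving adds at most $Q$, and waiting adds at most $(n+1)Q$. Hence $\Lambda\ge-(n+2)Q\ge-2nQ$.

Since $|3\Delta_\mu+\Delta_\nu|<4nQ$, we obtain $|\Gamma\Delta_\lambda|<6nQ<\Gamma$, so $\Delta_\lambda=0$. Now $\Lambda\le0$ says that $\Delta_\nu\ge-3\Delta_\mu$. Together with (4), this forces $\Delta_\mu=\Delta_\nu=0$. The route thus selects a subset of sum $Z$.

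If $\theta=0$, then $P=1$ and $\Delta_\lambda=0$ automatically. The waiting limit is then not used, and it can be removed.

*Conclusion.* Run the supposed algorithm on the at most $n^2$ instances, stopping each at its time bound. Check whether any returned route selects a subset of sum $Z$. This decides Subset Sum in time $\mathrm{poly}(n,\log Z)\,Z^{1-\xi}$, which contradicts [12] under SETH. $\square$
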